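# A COMPARISON THEOREM FOR UNITARILY INVARIANT RANDOM MATRICES AND SHARP SDR APPROXIMATION BOUNDS FOR ROBUST MULTICAST BEAMFORMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study randomized rounding of the semidefinite relaxation (SDR) for max-min-fair multicasting to $M$ secondary users under robust interference temperature constraints. The primary users' uncertainty sets are arbitrary. Each secondary user's channel may also be uncertain, within a subspace of dimension at most $d$. We show that one rank-$d$ randomization of an SDR solution of rank $r>d$ retains a fraction $\theta/M$ of its value with probability at least $(1-\theta)^{d(r-d)}$, for all $0<\theta<1$. This law is attained whenever $d$ divides $r$ and $Md\le r$. For $d=1$ it describes the usual Gaussian randomization, and it rests on a volumetric form of Ball's complex plank theorem.

We also prove a general comparison theorem. Compress any unitarily invariant random Hermitian matrix to several subspaces whose dimensions sum to at most its size. Then monotone functions of the resulting spectra are least likely to be all large, and least likely to be all small, when the subspaces are mutually orthogonal. No Gaussian assumption is needed, and the real analogue is false.

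***Index Terms***— multicast, robust beamforming, semidefinite relaxation (SDR), approximation bounds, plank theorem, Šidák inequality, random matrices.

## 1. INTRODUCTION

Multicast beamforming lets a secondary base station (SBS) send common data to many secondary users (SUs) in a band that belongs to primary users (PUs). The PUs' channels are known only approximately, so their interference temperature (IT) limits must hold over entire uncertainty sets. The design is then a nonconvex quadratically constrained quadratic program (QCQP) with semi-infinite constraints [1, 2]. It is NP-hard even without PUs [3], and the usual treatment is SDR followed by Gaussian randomization.

With $M$ SUs and perfect channel knowledge, the approximation ratio is of order $1/M$ [4, 5], and the analysis in [6] loses a further factor $\log J$ for $J$ power constraints. Wu, Yue, So and Ma [1] treated $J$ PUs with norm-bounded errors. Using an $\epsilon$-net, they obtained the ratio $\Omega(1/(MN\log J))$ for $N$ antennas. These analyses combine the users by a union bound. They therefore do not reveal which channels are worst for the rounding, or what the best of many randomizations achieves. Both questions concern the probability that many dependent quadratic forms are *simultaneously large*.

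In this work, we give sharp lower bounds on that probability.

- **Theorem 1** bounds the whole distribution of the approximation ratio. It allows arbitrary PU uncertainty, and SU uncertainty of dimension at most the transmit rank. In the setting of [1], one randomization has mean ratio at least $1/(MN)$, and the best ratio over infinitely many is at least $1/M$. Neither bound depends on $J$, and both are attained when $M\le N$.
- **Theorem 2** is the geometric fact behind Theorem 1. In its simplest case, complex planks whose squared half-widths sum to $T<1$ leave uncovered at least a fraction $(1-T)^{n-1}$ of the unit sphere of $\mathbb C^n$.
- **Theorem 3** is our most general result. It shows that orthogonal users are the worst case for *every* unitarily invariant rounding, whenever the dimension allows them to be orthogonal.

Two lines of earlier mathematical work are closest. The first begins with Ball's complex plank theorem [7], which gives one uncovered point of the sphere; see also [8, 9]. Sharp bounds on the uncovered volume are known for real affine planks in a ball [10], and one was conjectured for real spherical zones in [11].

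The second begins with Šidák's inequality [12]: independent Gaussian variables are the least likely to be all small in modulus. It has been extended to elliptically contoured laws [13] and to symmetric convex sets [14]. The reversed inequality, for all moduli being large, fails for real Gaussians [15], although moment comparisons hold up to constants [16, 17]. For complex Gaussians, product inequalities are known for powers of moduli [18] and for circularly symmetric plurisubharmonic functions [19]. These classes do not contain the indicators needed here.

Our proofs turn probabilities into dimensions of spaces of tensors. This classical limit of representations is well known [20, 21]. So is the fact that polynomials vanishing to high order on a hypersurface have little mass near it [22, 23]. Lemma 2 below is a version of spectrum estimation [24], proved by a second-moment argument in the style of [25]. The step we add is to exploit that the relevant dimensions survive *non-unitary* changes of basis, which can make the users orthogonal.

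Section 2 states the problem. Section 3 contains the theorems and their proofs. Section 4 treats tightness and examples, and Section 5 concludes.

We write $\Pi_F$ for the orthogonal projection onto a subspace $F$. Vectors are compared coordinatewise. A set $\mathcal A$ is an *up-set* if $x\in\mathcal A$ and $y\ge x$ imply $y\in\mathcal A$. Let $X$ be Hermitian, and let the columns of $V$ be an orthonormal basis of a nonzero subspace $E$. Then $\sigma(X,E)$ is the vector of eigenvalues of $V^HXV$ in nonincreasing order, and $\sigma_{\min}(X,E)$ is its last entry.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1. Problem Formulation

The SBS has $N$ antennas and transmit covariance $W$. The noise-normalized channel of SU $i$ lies in $\mathcal H_i\subset\mathbb C^N$, and the channel of PU $j$ lies in $\mathcal G_j\subset\mathbb C^N$. All these sets are nonempty and compact. The design problem is

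$$
\begin{aligned}
\max_{W\succeq0}\quad&\gamma(W):=\min_{i=1,\dots,M}\ \min_{h\in\mathcal H_i}h^HWh\\
\text{s.t.}\quad&\max_{g\in\mathcal G_j}g^HWg\le\eta_j,\quad j=1,\dots,J,\\
&\operatorname{Tr}W\le P,\qquad\operatorname{rank}W\le d.
\end{aligned}\tag{1}
$$

Here $d=1$ is transmit beamforming, and $d=2$ is the beamformed Alamouti scheme [26]. We assume that

$$\dim\operatorname{span}\mathcal H_i\le d,\qquad i=1,\dots,M.\tag{2}$$

For example, an SU may have $d$ known propagation paths with uncertain complex gains. The problem of [1] is the case where $d=1$, each $\mathcal H_i$ is a point, and each $\mathcal G_j$ is a ball.

Assumption (2) cannot simply be dropped. If $\mathcal H_i$ is the unit sphere of a subspace of dimension $d+1$, then $\gamma$ vanishes on all matrices of rank at most $d$.

### 2.2. The SDR and Randomization Techniques

The SDR is (1) without the rank constraint. A solution of rank at most $d$ needs no rounding. Otherwise we use the following procedure.

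> **Algorithm 1** Randomization procedure for Problem (1)
>
> 1. **Input:** an SDR-feasible $W$ of rank $r>d$, and an integer $\mathrm{NR}\ge1$.
> 2. Factor $W=BB^H$ with $B\in\mathbb C^{N\times r}$.
> 3. For $\ell=1,\dots,\mathrm{NR}$, independently:
>    - draw $G\in\mathbb C^{r\times d}$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and set $X=G(G^HG)^{-1}G^H$;
>    - set $Q_\ell=c\,BXB^H$, where $c$ is the largest scalar that makes $Q_\ell$ feasible for (1).
> 4. **Output:** a candidate $\hat Q$ with the largest value of $\gamma$.

The matrix $X$ is a uniformly random orthogonal projection of rank $d$. For $d=1$, the candidate is a multiple of $\xi\xi^H$ with $\xi=BG\sim\mathcal{CN}(0,W)$. Algorithm 1 is then the Gaussian randomization of [1].

## 3. APPROXIMATION ACCURACY ANALYSIS

**Theorem 1.** *Assume (2), and let $D=d(r-d)$.*

*(a) For every $0<\theta<1$, Algorithm 1 satisfies*

$$\Pr\Big(\gamma(\hat Q)\ge\frac{\theta}{M}\gamma(W)\Big)\ge1-\big(1-(1-\theta)^{D}\big)^{\mathrm{NR}}.\tag{3}$$

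*Each candidate has $\mathbb E\,\gamma(Q_\ell)\ge\gamma(W)/(M(D+1))$, and the optimal value of (1) is at least $\gamma(W)/M$.*

*(b) Let $N>d$ be a multiple of $d$ with $Md\le N$. There is an instance with one PU and ball uncertainty, and an optimal SDR solution $W$ of rank $N$, for which (3) is an equality for all $\theta$ and $\mathrm{NR}$. If $N=Md$, the optimal value of this instance is exactly $\gamma(W)/M$.*

For $d=1$ and $\theta=1/N$, part (a) gives the ratio $1/(MN)$ with probability at least $1-(1-1/e)^{\mathrm{NR}}$. Thus the factor $\log J$ in [1] is unnecessary. The factor $N$ is unavoidable for one randomization, but it is not a loss of the relaxation itself.

For $d=1$, a union bound combined with the first step of Section 3.1 would already reach $\theta$ of order $1/N$. With the same step, Ball's theorem would give the existence of a solution with ratio $1/M$. The full law requires the next result.

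**Theorem 2 (volumetric plank theorem).** *Let $X$ be a uniformly random orthogonal projection of rank $d$ on $\mathbb C^n$, where $1\le d<n$. Let $E_1,\dots,E_M$ be any number of nonzero subspaces of dimension at most $d$. Let $t_i\ge0$ satisfy $T=\sum_it_i<1$. Then*

$$\Pr\big(\sigma_{\min}(X,E_i)\ge t_i\ \ \forall i\big)\ge(1-T)^{d(n-d)}.\tag{4}$$

*Equality holds if $d$ divides $n$ and the $E_i$ are mutually orthogonal of dimension $d$.*

In particular, for unit vectors $u_i$ and a uniformly random unit vector $z\in\mathbb C^n$,

$$\Pr\big(|u_i^Hz|^2\ge t_i\ \ \forall i\big)\ge\Big(1-\sum_it_i\Big)^{n-1}.$$

The extremal role of orthogonality is not special to projections. Call a random Hermitian matrix $X$ *unitarily invariant* if $UXU^H$ has the same law as $X$ for every unitary $U$.

**Theorem 3 (comparison theorem).** *Let $X$ be a unitarily invariant $n\times n$ random Hermitian matrix. Let $E_1,\dots,E_L$ be nonzero subspaces with $\sum_l\dim E_l\le n$. Let $E_1^0,\dots,E_L^0$ be mutually orthogonal subspaces of the same respective dimensions. Put*

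$$x=\big(\sigma(X,E_l)\big)_{l\le L},\qquad x^0=\big(\sigma(X,E_l^0)\big)_{l\le L}.$$

*Let $f_1,\dots,f_M$ be continuous, coordinatewise nondecreasing real functions. Suppose that each $f_i$ depends only on the blocks $l$ in a set $I_i$, and that the subspaces $E_l$, $l\in I_i$, are mutually orthogonal. (The latter is automatic if $|I_i|=1$.) Then*

$$\mathbb E\,\varphi\Big(\sum_if_i(x)\Big)\ge\mathbb E\,\varphi\Big(\sum_if_i(x^0)\Big)\tag{5}$$

*for every convex $\varphi:\mathbb R\to\mathbb R$ for which both expectations exist. Moreover, for all real $t_i$,*

$$
\begin{aligned}
\Pr\big(f_i(x)\ge t_i\ \forall i\big)&\ge\Pr\big(f_i(x^0)\ge t_i\ \forall i\big),\\
\Pr\big(f_i(x)\le t_i\ \forall i\big)&\ge\Pr\big(f_i(x^0)\le t_i\ \forall i\big).
\end{aligned}\tag{6}
$$

The simplest case says that for all unit vectors $u_1,\dots,u_n\in\mathbb C^n$,

$$\Pr\big(u_i^HXu_i\ge t_i\ \forall i\big)\ge\Pr\big(X_{ii}\ge t_i\ \forall i\big),\tag{7}$$

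whatever the distribution of the spectrum of $X$. Section 4.2 gives consequences for rounding and for fading channels.

### 3.1. Proof of Theorem 1(a)

Since $0\preceq X\preceq I$, we have $BXB^H\preceq W$. Hence $BXB^H$ satisfies the power constraint and all the IT constraints, whatever the sets $\mathcal G_j$ are. In particular, $c\ge1$.

We may assume $\gamma(W)>0$. The subspace $E_i=B^H\operatorname{span}\mathcal H_i$ is then nonzero, and its dimension is at most $d$. For every $h\in\mathcal H_i$,

$$h^HBXB^Hh\ge\sigma_{\min}(X,E_i)\,\|B^Hh\|^2\ge\sigma_{\min}(X,E_i)\,\gamma(W).$$

By Theorem 2 with $n=r$ and $t_i=\theta/M$, each candidate succeeds with probability at least $(1-\theta)^D$. Independence gives (3), and integration over $\theta$ gives the bound on the mean.

Finally, $\gamma(BXB^H)$ is continuous on the compact set of rank-$d$ projections. Its maximum is at least $\theta\gamma(W)/M$ for every $\theta<1$, and hence at least $\gamma(W)/M$. ∎

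Part (b) and the equality case of Theorem 2 are proved in Section 4.1.

### 3.2. From Probabilities to Dimensions

An invertible matrix $C$ acts on a tensor power of $\mathbb C^n$ as $C\otimes\cdots\otimes C$. We denote this action simply by $C$. For any matrix $A$, put

$$\hat A=\sum I\otimes\cdots\otimes A\otimes\cdots\otimes I,$$

where the sum is over the position of $A$.

The irreducible representations of $\mathrm U(p)$ in tensor powers of $\mathbb C^p$ are labeled by their *types*. These are the partitions $\mu=(\mu_1\ge\dots\ge\mu_p\ge0)\in\mathbb Z^p$. We use three standard facts [27].

- **(F1)** The representation of type $\mu$ has dimension $\prod_{a<b}\frac{\mu_a-\mu_b+b-a}{b-a}$. If $A$ is Hermitian with eigenvalues $s_1\ge\dots\ge s_p$, then $\hat A\preceq\langle s,\mu\rangle I$ on it. If $A_{ab}=e_ae_b^H$ for an orthonormal basis $(e_a)$, then the Casimir operator $\sum_{a,b}\hat A_{ab}^H\hat A_{ab}$ acts on it as the scalar $\|\mu\|^2+\sum_{a<b}(\mu_a-\mu_b)$.
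- **(F2)** (Pieri's rule.) The tensor product of $\mathbb C^p$ with a representation of type $\mu$ contains only types $\nu\ge\mu$.
- **(F3)** A $\mathrm U(p)$-invariant subspace is also $\mathrm{GL}_p(\mathbb C)$-invariant. The $\mathrm U(p)$-orbit of a highest weight vector of weight $\mu$ spans an irreducible representation of type $\mu$.

Fix a nonzero partition $\lambda\in\mathbb Z^n$. Put $\lambda_{n+1}=0$, $|\lambda|=\sum_j\lambda_j$ and $\Lambda=\operatorname{diag}(\lambda)$. Regard $e_1\wedge\dots\wedge e_j$ as a unit antisymmetric tensor, and set

$$v=\bigotimes_{j=1}^n(e_1\wedge\dots\wedge e_j)^{\otimes(\lambda_j-\lambda_{j+1})}.$$

This is a unit highest weight vector of weight $\lambda$, and $v^H\hat Av=\operatorname{Tr}(A\Lambda)$. For a Haar-distributed unitary $U$ and an integer $k\ge1$, define

$$X=U\Lambda U^H,\qquad\psi_k=(Uv)^{\otimes k}\in\mathcal T:=(\mathbb C^n)^{\otimes k|\lambda|}.$$

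Let $\mathcal V_k$ be the span of all possible values of $\psi_k$. By (F3), it is irreducible of type $k\lambda$ and is invariant under all invertible matrices. The operator $\mathbb E\,\psi_k\psi_k^H$ on $\mathcal V_k$ commutes with $\mathrm U(n)$ and has trace one. Schur's lemma therefore gives

$$\mathbb E\,\|\Pi_F\psi_k\|^2=\frac{\dim F}{\dim\mathcal V_k}\qquad\text{for every subspace }F\subseteq\mathcal V_k.\tag{8}$$

For a subspace $E\subseteq\mathbb C^n$, let $\mathrm U(E)$ be the group of unitaries that fix $E^\perp$ pointwise. Under this group, $\mathcal T$ is a direct sum of tensor powers of $E$. It thus splits orthogonally into components $\mathcal T(E,\mu)$, each being the sum of all irreducible subspaces of type $\mu$. Define

$$\mathcal T_{\ge}(E,\mu)=\bigoplus_{\nu\ge\mu}\mathcal T(E,\nu).$$

The first lemma says that this space does not depend on the inner product. The second says that the type of $\psi_k$ reveals the spectrum of the compression of $X$ to $E$. Both are proved in Section 3.5.

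**Lemma 1.** *For every invertible $C$, we have $C\,\mathcal T_\ge(E,\mu)=\mathcal T_\ge(CE,\mu)$.*

**Lemma 2.** *For each fixed $U$, the probability distribution $\pi_k(\mu)=\|\Pi_{\mathcal T(E,\mu)}\psi_k\|^2$ satisfies*

$$\sum_\mu\pi_k(\mu)\,\big\|\mu/k-\sigma(X,E)\big\|^2\le\frac{n^2|\lambda|^2}{k}.$$

### 3.3. Proof of Inequality (4)

Enlarging $E_i$ can only decrease $\sigma_{\min}(X,E_i)$, so assume $\dim E_i=d$. Take $\lambda=(1,\dots,1,0,\dots,0)$ with $d$ ones. Then $X$ is the required projection, and $\psi_k=\omega^{\otimes k}$ with $\omega=Ue_1\wedge\dots\wedge Ue_d$.

Put $m_i=\lceil kt_i\rceil$ and $m=\sum_im_i$. For large $k$ we have $m<k$. With $\mathbf 1=(1,\dots,1)\in\mathbb Z^d$, let

$$F=\mathcal V_k\cap\bigcap_i\mathcal T_\ge(E_i,m_i\mathbf 1).$$

We claim that $\dim F\ge\dim\mathcal V_{k-m}$. Let $\omega_i$ be the wedge product of an orthonormal basis of $E_i$. For $y\in\mathcal V_{k-m}$, define

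$$\Phi(y)=\Pi_{\mathcal V_k}\big(\omega_1^{\otimes m_1}\otimes\dots\otimes\omega_M^{\otimes m_M}\otimes y\big).$$

The group $\mathrm U(E_i)$ acts on $\omega_i^{\otimes m_i}$ by $\det^{m_i}$, which is the type $m_i\mathbf 1$. Every other tensor factor $\mathbb C^n$ is the sum of $E_i$ and trivial representations. By (F2), the tensor in parentheses lies in $\mathcal T_\ge(E_i,m_i\mathbf 1)$. The projection $\Pi_{\mathcal V_k}$ commutes with $\mathrm U(n)$, so it preserves types. Hence $\Phi(y)\in F$.

If $\Phi(y)=0$, then for every $U$,

$$0=\psi_k^H\Phi(y)=\prod_i(\omega^H\omega_i)^{m_i}\cdot\psi_{k-m}^Hy.$$

Each $\omega^H\omega_i$ is the determinant of a $d\times d$ block of a Haar unitary, and so is almost surely nonzero. Thus $\psi_{k-m}^Hy=0$ almost surely, and (8) forces $y=0$. So $\Phi$ is injective, which proves the claim.

By the claim and (8),

$$\frac{\dim\mathcal V_{k-m}}{\dim\mathcal V_k}\le\mathbb E\,\|\Pi_F\psi_k\|^2\le\mathbb E\min_i\big\|\Pi_{\mathcal T_\ge(E_i,m_i\mathbf 1)}\psi_k\big\|^2.\tag{9}$$

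By (F1), $\dim\mathcal V_k=\prod_{a\le d<b}\frac{k+b-a}{b-a}$ is a polynomial in $k$ of degree $d(n-d)$. The left side of (9) therefore tends to $(1-T)^{d(n-d)}$.

The integrand on the right is at most one. By Lemma 2, it tends to zero whenever $\sigma_{\min}(X,E_i)<t_i$ for some $i$. So the upper limit of the right side is at most the probability in (4). ∎

### 3.4. Proof of Theorem 3

*Step 1: Reductions.* The first inequality in (6) follows from (5) applied to the functions $c\min(f_i-t_i,0)$ and $\varphi(s)=e^s$, as $c\to\infty$. For the second, use $c\max(f_i-t_i,0)$ and $\varphi(s)=e^{-s}$.

To prove (5), condition on the spectrum. We may then take $X=U\Lambda U^H$ with $\Lambda$ fixed and $U$ Haar-distributed. Both sides of (5) are continuous in $\Lambda$, so we may assume that $\Lambda$ is rational. Replace $X$ by $aX+bI$ with $a>0$, and adjust the $f_i$ accordingly. We may then assume $\Lambda=\operatorname{diag}(\lambda)$ for a nonzero partition $\lambda$.

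We may also assume that the sum of the $E_l$ is direct. To see this, let $V=[V_1,\dots,V_L]$ list orthonormal bases of the $E_l$, and put $\Gamma=V^HV$. Since $V$ has at most $n$ columns, $V=O\Gamma^{1/2}$ for some $O$ with orthonormal columns. Set

$$V_\epsilon=O\big((1-\epsilon)\Gamma+\epsilon I\big)^{1/2},\qquad0<\epsilon<1.$$

This matrix has full column rank and tends to $V$ as $\epsilon\to0$. Its Gram matrix keeps the identity diagonal blocks and all zero blocks of $\Gamma$. The hypotheses are thus preserved, and continuity applies again.

Consequently, there is an invertible $C$ with $CE_l^0=E_l$ for every $l$.

*Step 2: A subspace for each up-set.* For an up-set $\mathcal A$ in the Euclidean space containing $x$, define

$$F_k(\mathcal A)=\sum_{(\mu^1,\dots,\mu^L)\in k\mathcal A}\Big(\mathcal V_k\cap\bigcap_{l=1}^L\mathcal T_\ge(E_l,\mu^l)\Big),\qquad p_k(\mathcal A)=\|\Pi_{F_k(\mathcal A)}\psi_k\|^2.$$

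Here the sum of subspaces runs over tuples of partitions. Define $F_k^0$ and $p_k^0$ in the same way from the $E_l^0$. The random variables $p_k(\mathcal A)\in[0,1]$ have three properties.

**(P1)** If $\mathcal A\subseteq\mathcal B$, then $p_k(\mathcal A)\le p_k(\mathcal B)$.

This holds because $F_k(\mathcal A)\subseteq F_k(\mathcal B)$.

**(P2)** Suppose that membership in $\mathcal A$ depends only on the blocks $l\in I$, and that the $E_l$, $l\in I$, are mutually orthogonal. Then $p_k(\mathcal A)\to\mathbb 1_{\mathcal A}(x)$ for every $U$ with $x\notin\partial\mathcal A$.

Indeed, $\mathcal T_\ge(E_l,0)=\mathcal T$, so in the definition of $F_k(\mathcal A)$ it suffices to take $\mu^l=0$ for $l\notin I$. The groups $\mathrm U(E_l)$, $l\in I$, commute and preserve $\mathcal V_k$. Hence $\mathcal V_k$ splits orthogonally according to the joint type $\nu=(\nu^l)_{l\in I}$. Since $\mathcal A$ is an up-set, $F_k(\mathcal A)$ is exactly the sum of those components for which $\nu/k$ satisfies the condition defining $\mathcal A$.

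The squared norms of the components of $\psi_k$ define a distribution of $\nu$ whose marginals are those of Lemma 2. Under it, $\nu/k$ converges in probability to $(\sigma(X,E_l))_{l\in I}$. This proves (P2).

**(P3)** If $\mathcal A$ is an open up-set with $\Pr(x^0\in\partial\mathcal A)=0$, then $\mathbb E\,p_k(\mathcal A)\to\Pr(x^0\in\mathcal A)$.

Indeed, an invertible map respects sums and intersections of subspaces. Lemma 1 and $C\mathcal V_k=\mathcal V_k$ thus give $F_k(\mathcal A)=CF_k^0(\mathcal A)$. These two spaces have the same dimension, so $\mathbb E\,p_k(\mathcal A)=\mathbb E\,p_k^0(\mathcal A)$ by (8). Now apply (P2) to the orthogonal family $(E_l^0)$ with $I=\{1,\dots,L\}$, and use bounded convergence.

*Step 3: The comparison.* The vectors $x$ and $x^0$ range over a compact set. After adding constants to the $f_i$ and translating $\varphi$, we may assume $0\le f_i\le b$ on that set. Put $S=\sum_if_i(x)$ and $S^0=\sum_if_i(x^0)$.

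Fix $\tau$ with $\Pr(S^0=\tau)=0$, and consider the open up-sets

$$\mathcal B=\Big\{\sum_if_i>\tau\Big\},\qquad\mathcal A_{i,s}=\{f_i>s\}.$$

For all but countably many $s$, neither $f_i(x)$ nor $f_i(x^0)$ has an atom at $s$. By (P3) and bounded convergence,

$$
\begin{aligned}
\mathbb E(S^0-\tau)_+&=\sum_i\int_0^b\Pr(x^0\in\mathcal B\cap\mathcal A_{i,s})\,ds-\tau\Pr(x^0\in\mathcal B)\\
&=\lim_{k\to\infty}\mathbb E\Big[\sum_i\int_0^bp_k(\mathcal B\cap\mathcal A_{i,s})\,ds-\tau\,p_k(\mathcal B)\Big].
\end{aligned}\tag{10}
$$

By (P1),

$$
\begin{aligned}
p_k(\mathcal B\cap\mathcal A_{i,s})&\le\min\{p_k(\mathcal B),\,p_k(\mathcal A_{i,s})\}\\
&\le p_k(\mathcal B)\,\mathbb 1_{\mathcal A_{i,s}}(x)+\big|p_k(\mathcal A_{i,s})-\mathbb 1_{\mathcal A_{i,s}}(x)\big|.
\end{aligned}
$$

By (P2) with $I=I_i$, the last term tends to zero after averaging over $U$ and integrating over $s$. Substituting into (10) and using $0\le p_k(\mathcal B)\le1$, we obtain

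$$\mathbb E(S^0-\tau)_+\le\limsup_{k\to\infty}\mathbb E\big[p_k(\mathcal B)(S-\tau)\big]\le\mathbb E(S-\tau)_+.$$

By continuity, the inequality between the outer terms holds for every $\tau$.

For each $i$, some unitary matrix carries $(E_l^0)_{l\in I_i}$ to $(E_l)_{l\in I_i}$. So $f_i(x)$ and $f_i(x^0)$ have the same law, and $\mathbb ES=\mathbb ES^0$. On a compact interval, $\varphi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\,\cdot-\tau)_+$. This proves (5). ∎

### 3.5. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If $C$ is unitary, the claim follows from $C\,\mathrm U(E)\,C^{-1}=\mathrm U(CE)$. After composing with a unitary, we may therefore assume $CE=E$. With respect to $E\oplus E^\perp$, we can then write

$$C=\operatorname{diag}(C_1,I)\,\operatorname{diag}(I,C_2)\,\exp(A),$$

where $A$ vanishes on $E$ and maps $E^\perp$ into $E$.

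The first factor preserves each $\mathcal T(E,\nu)$ by (F3). The second does so because it commutes with $\mathrm U(E)$.

For the third factor, consider the linear map

$$\operatorname{Hom}(E^\perp,E)\otimes\mathcal T(E,\nu)\to\mathcal T,\qquad A\otimes y\mapsto\hat Ay.$$

It is $\mathrm U(E)$-equivariant, and $\operatorname{Hom}(E^\perp,E)$ is a direct sum of copies of $E$. By (F2), its image lies in $\mathcal T_\ge(E,\nu)$. Hence $\hat A$ preserves $\mathcal T_\ge(E,\mu)$. So does $\exp(\hat A)$, which is the action of $\exp(A)$.

Thus $C$ maps $\mathcal T_\ge(E,\mu)$ into itself, and equality follows from invertibility. ∎

*Proof of Lemma 2.* Let $s=\sigma(X,E)\in\mathbb R^p$, and let $q_1,\dots,q_p\in E$ be a corresponding orthonormal eigenbasis of the compression. Put $A_{ab}=q_aq_b^H$, so that $\operatorname{Tr}(A_{ab}X)=s_a\delta_{ab}$.

On $\mathcal T$, the operator $\hat A_{ab}$ is a sum of $k$ terms. Each acts on one factor $Uv$ of $\psi_k$, has norm at most $|\lambda|$, and has mean $\operatorname{Tr}(A_{ab}X)$ on that factor. Expanding the square gives

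$$\|\hat A_{ab}\psi_k\|^2\le k(k-1)\,|\operatorname{Tr}(A_{ab}X)|^2+k|\lambda|^2.$$

Sum over $a$ and $b$. The Casimir formula in (F1) yields

$$\sum_\mu\pi_k(\mu)\|\mu\|^2\le k^2\|s\|^2+kp^2|\lambda|^2.\tag{11}$$

Next take $A=\sum_as_aq_aq_a^H$. The eigenvalue bound in (F1) yields

$$\sum_\mu\pi_k(\mu)\langle s,\mu\rangle\ge\psi_k^H\hat A\psi_k=k\|s\|^2.\tag{12}$$

By (11) and (12), $\sum_\mu\pi_k(\mu)\|\mu-ks\|^2\le kp^2|\lambda|^2$. Dividing by $k^2$ proves the lemma. ∎

## 4. TIGHTNESS AND EXAMPLES

### 4.1. The Equality Cases

*Equality in Theorem 2.* Let $n=Ld$. By unitary invariance, take $E_i$ to be the $i$th block of $d$ coordinates, and put $t_i=0$ for $M<i\le L$. Write $X=G(G^HG)^{-1}G^H$, and split the Gaussian matrix $G$ into $d\times d$ blocks $G_i$. Set

$$Z_i=G_i^HG_i,\qquad Z=\sum_iZ_i,\qquad Y_i=Z^{-1/2}Z_iZ^{-1/2}.$$

The $i$th diagonal block of $X$ is $G_iZ^{-1}G_i^H$, which has the same eigenvalues as $Y_i$.

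The $Z_i$ are independent square complex Wishart matrices. Their joint density on the positive semidefinite cones is proportional to $e^{-\operatorname{Tr}Z}$. Conditioning on $Z$ shows that $(Y_1,\dots,Y_L)$ is uniform on

$$\Delta=\Big\{Y_i\succeq0,\ \sum_iY_i=I\Big\}.$$

This convex set has real dimension $(L-1)d^2=d(n-d)$. Its subset $\{Y_i\succeq t_iI\ \forall i\}$ is the image of $\Delta$ under $Y_i\mapsto t_iI+(1-T)Y_i$. That subset therefore has probability $(1-T)^{d(n-d)}$. ∎

*Proof of Theorem 1(b).* Let $J=1$, let $\mathcal G_1$ be the unit ball, and let $\eta_1=1$ and $P=N$. The SDR constraints reduce to $0\preceq W\preceq I$. Let the $\mathcal H_i$ be the unit spheres of mutually orthogonal $d$-dimensional subspaces $E_i$. For $d=1$, a single unit vector from each $E_i$ gives the same problem.

Then $W=I$ is optimal, with value $1$. In Algorithm 1 we have $c=1$ and $B$ is unitary, so $Q_\ell$ is a uniformly random rank-$d$ projection. Its value is $\min_i\sigma_{\min}(Q_\ell,E_i)$. Equality in (4) thus gives equality in (3).

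If $N=Md$, every feasible $Q$ satisfies $Md\,\gamma(Q)\le\operatorname{Tr}Q\le d$. Together with part (a), this shows that the optimal value is $1/M$. ∎

For $M>N$ we do not claim equality, but for $d=1$ the bound on the mean remains nearly tight. Keep the same constraints, and draw the SU channels independently and uniformly from the unit sphere. A fixed unit beamformer then has value at least $t$ with probability $(1-t)^{M(N-1)}$. So for all $M$ and $N\ge2$, the worst-case mean ratio of one Gaussian randomization lies between

$$\frac1{MN}\qquad\text{and}\qquad\frac1{M(N-1)+1}.$$

### 4.2. Further Consequences

*General quadratic forms.* Let $A_i\succeq0$ satisfy $\sum_i\operatorname{rank}A_i\le n$. Apply Theorem 3 to the lines spanned by an orthonormal eigenbasis of the range of each $A_i$, with $f_i=\operatorname{Tr}(A_iX)$. For given spectra of the $A_i$, the probability that $\operatorname{Tr}(A_iX)\ge t_i$ for all $i$ is then smallest when their ranges are orthogonal.

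This identifies the worst case of every rounding $BXB^H$ with $X$ unitarily invariant. For example, suppose that the SU channels are known and $M\le r$. For every $d$, including the Alamouti case, the ratio of a candidate in Algorithm 1 stochastically dominates $\min_{i\le M}X_{ii}$. Orthonormal channels with the constraints of Section 4.1 attain this law.

*Prescribed spectrum.* Suppose that $t\in\mathbb R^n$ is majorized by $\lambda\in\mathbb R^n$. Horn's theorem [28] gives a Hermitian matrix with spectrum $\lambda$ and diagonal $t$. So for $X=U\operatorname{diag}(\lambda)U^H$, the right side of (7) is positive at the thresholds $t_i-\epsilon$, for every $\epsilon>0$. By compactness, for *any* unit vectors $u_1,\dots,u_n$, some Hermitian $X$ with spectrum $\lambda$ has $u_i^HXu_i\ge t_i$ for all $i$. Ball's theorem is the case $\lambda=(1,0,\dots,0)$.

*Correlated MIMO fading.* Let $G$ have i.i.d. $\mathcal{CN}(0,1)$ entries. Let user $i$ have channel $H_i=V_i^HG$, where each $V_i$ has orthonormal columns. Apply Theorem 3 to $X=GG^H$. The dimension condition can always be met by adding rows to $G$, and orthogonal subspaces now give independent channels. Hence, for any number of users and any target rates $R_i$,

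$$\Pr\big(\log\det(I+H_iH_i^H)\ge R_i\ \forall i\big)\ge\prod_i\Pr\big(\log\det(I+H_iH_i^H)\ge R_i\big).$$

In this model, independent fading maximizes the multicast outage probability.

*The real case.* Take three coplanar unit vectors in $\mathbb R^3$ that span lines at mutual angles of $60^\circ$. Every real unit vector $z$ has $\min_i(u_i^Tz)^2\le1/4$. For an orthonormal triple, this minimum exceeds $0.3$ with positive probability. So (7) fails for real orthogonally invariant matrices, and the condition $T<1$ does not even guarantee an uncovered point of the real sphere.

### 4.3. Numerical Values

The table evaluates the guarantees for $d=1$, $J=1$ and the array sizes simulated in [1]. Each entry is $M$ times the guaranteed ratio, computed from the formulas. The first row uses the explicit constants in the proof in [1]. The other two rows hold for every $J$.

| Guarantee | $N=4$ | $N=8$ |
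|---|---|---|
| [1], confidence $1-(3/4)^{\mathrm{NR}}$ | $<0.0011$ | $<0.0006$ |
| Theorem 1, same confidence | $0.37$ | $0.17$ |
| Theorem 1, $\mathrm{NR}=1000$, confidence $0.99$ | $0.83$ | $0.53$ |

## 5. CONCLUSIONS

We have shown that mutually orthogonal subspaces are the least favorable configuration for every unitarily invariant random Hermitian matrix, provided their dimensions sum to at most its size. For random projections, the same method gives a closed-form bound for any number of subspaces of dimension at most the rank.

That bound yields a sharp law for the SDR approximation ratio in robust multicasting, with arbitrary PU uncertainty and with SU uncertainty of dimension at most the transmit rank. The relaxation loses at most a factor $M$. The remaining loss comes from sampling: on the instances of Theorem 1(b), reaching a fixed $\theta$ takes a number of randomizations exponential in $d(N-d)$.
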